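# Exact Efficient PSRO Has an EXP-Hard Output and an Undecidable Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient PSRO (EPSRO) grows a population by adding, at each epoch, the equilibrium policy of an *unrestricted-restricted (URR)* game. Its exploitability never increases, and warm starts and a parallel pipeline have been proposed to accelerate it. We prove two limits on such improvements when the URR games are solved exactly and both populations are updated simultaneously. Both hold for explicit symmetric zero-sum matrix games with $n$ pure policies, payoffs in $[-1,1]$, and a suitably chosen pure initial policy.

(1) Computing the equilibrium that EPSRO returns is EXP-hard, without ties and at stopping tolerance $n^{-\alpha}$ for any fixed $\alpha>0$. Hence, with no complexity assumption, every deterministic implementation needs worst-case time $2^{n^{\Omega(1)}}$. Exponentially many workers do not give polynomial time unless EXP = PSPACE. The construction survives exponentially small solver errors if the policies are rounded.

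(2) At tolerance zero, it is undecidable whether the meta-strategies converge. This holds under every tie-breaking rule, and even when the exploitability at epoch $t$ is at most $4\cdot2^{-t}$.

In contrast, entropy-regularized responses reach tolerance $\epsilon$ in $O(\epsilon^{-3}\log n)$ epochs.

## 1 Introduction

Policy Space Response Oracles (PSRO) [2], like the double oracle method [3], solve a zero-sum game by growing a population of policies for each player. Zhou et al. [1] proposed EPSRO, which changes what is added. One player may use the whole policy space, the other is confined to its population, and the first player's equilibrium policy in this game becomes the new member. They prove monotonic improvement for exact equilibria of these games. They then reduce the cost of each epoch with a warm start and a parallel pipeline.

It is natural to ask how far this program can go. Could a better warm start or a wider pipeline give a polynomial-time implementation? Does a rapid decrease of exploitability tell us when the meta-strategy has settled?

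A long run would not answer the first question, because an implementation might skip epochs or process many at once. We therefore prove a lower bound on *every* deterministic way of computing the output. With exact URR solves, the equilibrium selected by EPSRO can encode any exponential-time computation (Theorem 3.1). The time hierarchy theorem then gives an unconditional lower bound, although linear programming finds some equilibrium of the same game in polynomial time.

The second question also has a negative answer. Exact EPSRO can simulate an arbitrary counter machine while its exploitability decreases geometrically. Its meta-strategies converge if and only if the machine halts (Theorem 3.4).

Both results rest on the fact that EPSRO stores *mixed* policies. PSRO with pure best responses has at most $n$ members per population. An EPSRO population can serve as an exponentially large addressable memory, and its probabilities can serve as unbounded registers. The difficulty is that the constraints of the URR game cannot be designed freely. Each constraint is an earlier solution, read through a skew-symmetric matrix. In the first construction, each new policy must moreover beat exponentially many predecessors by an inverse-polynomial margin, and no other mixture may do as well.

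## 2 Preliminaries

**Symmetric Zero-sum Games.** A game consists of a set $\Pi$ of $n$ pure policies and a skew-symmetric rational matrix $U\in[-1,1]^{n\times n}$, given explicitly. A *policy* is an element of $\Delta(\Pi)$, and $x$ earns $u(x,y)=x^\top Uy$ against $y$. The exploitability of a pair is
$$\mathrm{NashConv}(x,y)=\max_z u(z,y)+\max_z u(z,x).$$

**URR Games.** For a finite population $P\subset\Delta(\Pi)$, the URR game has value
$$\mathrm{val}(P)=\max_{x\in\Delta(\Pi)}\min_{p\in P}u(x,p).$$
A policy *guarantees* $v$ if it earns at least $v$ against every member of $P$. A *response* is a policy that guarantees $\mathrm{val}(P)$. A *meta-strategy* is an optimal mixture over $P$, identified with the policy it induces. The equilibria of the URR game are the pairs of a response and a meta-strategy.

> **Algorithm 1: Exact EPSRO**
>
> **Input:** a game, an initial policy $x_0$, a tolerance $\epsilon\ge0$.
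>
> Set $P_1=P_2=\{x_0\}$. For epochs $t=1,2,\dots$:
>
> 1. For $i=1,2$, compute a response $x_i^t$ and a meta-strategy $\sigma_{-i}^t$ for $P_{-i}$.
> 2. If $\mathrm{NashConv}(\sigma^t)=\mathrm{val}(P_1)+\mathrm{val}(P_2)\le\epsilon$, return $\sigma^t$.
> 3. For $i=1,2$, add $x_i^t$ to $P_i$.

This is Algorithm 2 of [1], with exact solves and an explicit stopping rule. A warm start changes only how step 1 is computed. A pipeline also produces a run of Algorithm 1, provided each frozen policy is a response to the opponent's frozen policies below it.

**Lemma 2.1.** *Suppose each pure policy in a set $Q$ earns at most $V$ against every member of $P$. If $\mathrm{val}(P)>V$, then no response uses $Q$.*

Indeed, a response has mass $\lambda<1$ on $Q$. Removing this mass and renormalizing guarantees $(\mathrm{val}(P)-\lambda V)/(1-\lambda)$, so $\lambda=0$.

## 3 Lower Bounds for EPSRO

### 3.1 Limits of Warm Starts and Pipelines

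**Theorem 3.1 (The Output Is EXP-Hard).** *Fix $\alpha>0$ and a language $\mathcal L\in\mathrm{EXP}$. From a word $\mathsf w$ one can compute, in polynomial time, a game with $n\ge|\mathsf w|$ pure policies, a pure initial policy, and two pure equilibrium policies $Y_0,Y_1$. For every $0\le\epsilon\le n^{-\alpha}$, Algorithm 1 behaves as follows.*

1. *Each policy that it adds is the unique response of its epoch. Its probabilities are multiples of $1/N$, for a fixed power of two $N\le n$.*
2. *It returns $(Y_1,Y_1)$ if $\mathsf w\in\mathcal L$, and $(Y_0,Y_0)$ otherwise.*

(See Appendix A.3.)

Say that an algorithm *reproduces* exact EPSRO if it outputs the same equilibrium, up to total variation distance $1/3$ per player, on all inputs that behave as in Theorem 3.1. It may read the whole matrix, and it need not maintain a population.

**Corollary 3.2 (No Shortcut).** *Fix $\alpha>0$ and the tolerance $n^{-\alpha}$.*

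1. *There is $c>0$ such that every deterministic algorithm reproducing exact EPSRO takes time at least $2^{n^c}$ on infinitely many games of bit length polynomial in $n$.*
2. *Unless $\mathrm{EXP}=\mathrm{PSPACE}$, no algorithm reproduces it in polynomial space, or in polynomial time on a PRAM with exponentially many processors.*
3. *On inputs promised to behave as in Theorem 3.1, deciding which of $Y_0,Y_1$ is returned is EXP-complete.*

(See Appendix A.4.)

PSRO with exact pure best responses finishes on these games within $2n$ epochs. The advantage in exploration efficiency argued in [1], which compares the methods on a common population, therefore cannot be extended to whole runs.

Infinite precision is not needed for this result.

**Corollary 3.3 (Finite Precision).** *For the games of Theorem 3.1 there is a polynomial $q$ with the following property. Suppose each computed policy guarantees only $\mathrm{val}(P)-2^{-q(n)}$, and its probabilities are then rounded to the nearest multiples of $2^{-b}$, for an integer $\log_2n\le b\le n$. Then the populations are the same as in the exact run.* (See Appendix A.4.)

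### 3.2 Limits of Monotonic Improvement

**Theorem 3.4 (The Limit Is Undecidable).** *From a two-counter machine one can compute a game, a pure initial policy, and a pure policy $H$. Every run of Algorithm 1 with $\epsilon=0$ satisfies*
$$0<\mathrm{NashConv}(\sigma^t)\le4\cdot2^{-t}\qquad\text{for all }t,$$
*and has the following behavior.*

1. *If the machine does not halt, no meta-strategy ever uses $H$, and neither player's meta-strategies converge.*
2. *If it halts after $\tau$ steps, no meta-strategy uses $H$ before epoch $\tau$. Both players' meta-strategies converge to an equilibrium policy that gives $H$ probability above $0.99$.*

(See Appendix A.7.)

Halting from empty counters is undecidable [19]. Hence convergence of the meta-strategies is undecidable under every tie-breaking rule. Moreover, even among games on which all runs converge, no computable function of the game bounds the first epoch at which the meta-strategy comes within total variation distance $1/2$ of its limit. Such a function would bound halting times.

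### 3.3 Regularized URR Solves

The first barrier can be avoided by changing which policy is added. The following is an adaptation of a standard argument from boosting [25].

**Proposition 3.5.** *Let $n\ge2$ and $0<\epsilon\le1$. In Algorithm 1, replace each response by the maximizer of*
$$\min_{p\in P}u(x,p)+\frac{\epsilon}{4\ln n}\,\mathrm{Ent}(x),$$
*where $\mathrm{Ent}$ is Shannon entropy. This policy guarantees $\mathrm{val}(P)-\epsilon/4$, and the algorithm stops within $2+160\,\epsilon^{-3}\ln n$ epochs.* (See Appendix A.8.)

Thus Corollary 3.3 cannot be extended to all solvers with error $\epsilon/4$.

## 4 The Hard Games

The two constructions are independent and use separate notation.

### 4.1 Circuit Games

Fix $\mathcal L$ and $\mathsf w$. "Polynomial" refers to $|\mathsf w|$. We use a parameter $\delta=2^{-\mathrm{poly}(|\mathsf w|)}$, whose polynomial is chosen last.

**The Computation.** The standard tableau construction [17] gives a NAND circuit whose gates are the strings $a\in\{0,1\}^d$, with $d$ polynomial. We order strings as binary numbers, most significant bit first. The circuit has these properties.

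- The inputs $\mathrm{In}(a)$ of a gate $a$ are smaller than $a$.
- Each gate has at most $d$ neighbors, counting inputs and outputs. They can be listed in polynomial time.
- The value $b(a)$ is $1$ exactly when some input has value $0$.
- $b(1^d)=1$ exactly when $\mathsf w\in\mathcal L$.

Here each tableau cell is computed by a fixed gadget from three cells of the preceding row. A gate without inputs supplies the constant $0$, and unused strings are isolated gates.

A *state* is a pair $(a,\kappa)$ with $\kappa\in\{0,1,2\}$. Put
$$c(a,\kappa)=\delta\sum_{j=1}^d10^{d-j}a_j+\delta^2\kappa^2,\qquad v=1-c.$$
For small $\delta$, we have $0\le c<10^d\delta\le0.1$. The *intended run* $p_1,\dots,p_T$, with $T=2^{d+1}$, lists $(a,b(a))$ and then $(a,2)$, for each $a$ in increasing order. The first state records the value of the gate. The second advances the address.

**Fingerprints.** Let $m$ be a power of two in $[80d^2,160d^2)$. For a string $y$ of length at most $d$, let $\ell(y)$ be the position of its last zero, or $0$ if it has none. Define
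$$S(y)=\Big\{\Big(\ell(y),\ \zeta,\ \sum_jy_j\zeta^{j-1}\Big):\zeta\in\mathbb F_m\Big\}.$$
Each set has $m$ elements. The sets of distinct strings of equal length share at most $d$ elements. They share none if the values of $\ell$ differ.

For $s\in\mathrm{In}(a)$, delete from $S(s)$ all sets $S(a')$ in which $a'\ne s$ is $a$ or a neighbor of $a$. At most $d^2$ elements are deleted. Let $Q(a,s)$ consist of the first $m/2$ remaining elements.

**Features.** Write $\mathbf 1_S$ for an indicator vector, $\mathbf u_S=\mathbf 1_S/|S|$, and $[\cdot]$ for a truth value. Each state $(a,\kappa)$ has two vectors $f,g$. Each vector has $d+2$ blocks, with coordinates indexed by $\{0,\dots,d\}\times\mathbb F_m^2$.

| Block | $f(a,\kappa)$ | $g(a,\kappa)$ |
|---|---|---|
| $j\le d$ | $a_j\mathbf 1_{S(a_{<j})}$ | $(1-a_j)\,\lambda_j(a,\kappa)\,\mathbf u_{S(a_{<j})}$ |
| $d+1$ | $[\kappa=2]\,\mathbf 1_{S(a)}$ | $[\kappa\ne2]\,v(a,\kappa)\,\mathbf u_{S(a)}$ |
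| $d+2$ | $[\kappa=0]\,\mathbf 1_{S(a)}$ | $[\kappa\ne2]\sum_{s\in\mathrm{In}(a)}\gamma(a,\kappa,s)\,\mathbf u_{Q(a,s)}$ |

Here $\lambda_j(a,\kappa)=v(a,2)$ if $\kappa=2$ and $j=\ell(a)$. Otherwise $\lambda_j(a,\kappa)=2$. Define
$$\omega(p,p')=\langle f(p),g(p')\rangle-\langle f(p'),g(p)\rangle,$$
and let $\omega^0$ be the same expression over the first $d+1$ blocks. The weights in the last block are
$$\gamma(a,\kappa,s)=\omega^0\big((a,\kappa),(s,0)\big)-v(s,0)+[\kappa=0].$$

**Lemma 4.1 (Reading the Memory).** *The features are nonnegative, and the following hold.*

1. *If $\kappa'\ne2$, then $\omega((a,\kappa),(a,\kappa'))=[\kappa=2]\,v(a,\kappa')$.*
2. *If $s\in\mathrm{In}(a)$, then $\omega((a,\kappa),(s,0))-v(s,0)$ equals $-1$ for $\kappa=0$, equals $0$ for $\kappa=1$, and lies in $[0,2]$ for $\kappa=2$.*
3. *In all other cases with $s<a$, we have $\omega((a,\kappa),(s,\kappa'))\ge v(s,\kappa')$.*

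*In particular, $\omega(p_t,p_{t'})\ge v(p_{t'})$ whenever $t'<t$.* (See Appendix A.1.)

**Linear Encoding.** The vector $f$ is Boolean. We can write $g=g^{(0)}+\delta g^{(1)}+\delta^2g^{(2)}$, where the $m^2g^{(r)}$ are integer vectors that are independent of $\delta$ and computable in polynomial time. The entries of $g^{(0)}$ are polynomially bounded, and the others are at most exponential.

Take a polynomial-size AND/NOT circuit with input $a$. For all three values of $\kappa$, let it output $f$ and the binary digits of the positive and negative parts of each $m^2g^{(r)}$. Use only as many digits as the stated bounds require. Let it also output $[a=1^d]$ on a wire called $\mathrm{last}$. This circuit does not depend on $\delta$.

Introduce a vector $z\in\mathbb R^N$ with these coordinates:

- $y_k$ for each wire $k$, where $y_1,\dots,y_d$ are the inputs;
- $\theta_0,\theta_1,\theta_2$;
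- $\xi_{\kappa,k}$ for each $\kappa$ and each wire $k$;
- padding coordinates that make $N$ a power of two.

For a string $a$ and a probability vector $\theta$, let $z(a,\theta)$ have the correct wire values, $\xi_{\kappa,k}=\theta_\kappa y_k$, and zero padding. It is affine in $\theta$. Identify the state $(a,\kappa)$ with the Boolean vector $z(a,e_\kappa)$.

Reading the digits from the coordinates $\xi$ extends $f$ and $g$ to linear maps on $\mathbb R^N$. For small $\delta$, their coefficients have a polynomial bound independent of $\delta$. This extends $\omega$ to a skew-symmetric bilinear form. Also put
$$c(z)=\delta\sum_{j\le d}10^{d-j}y_j+\delta^2(\theta_1+4\theta_2),\qquad v(z)=1-c(z).$$
We work on the simplex $Z=\{z\ge0:\sum_iz_i\le N\}$. For small $\delta$, we have $0.9\le v\le1$ throughout $Z$.

Write the following conditions as affine inequalities $h_0,\dots,h_{K-1}\ge0$, and put $h_K=0$.

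- All coordinates are at most $1$, the padding is zero, and $\theta_0+\theta_1+\theta_2=1$.
- Each NOT gate satisfies $y=1-y'$. Each AND gate satisfies $y\le y'$, $y\le y''$ and $y\ge y'+y''-1$.
- Each $\xi_{\kappa,k}$ satisfies the AND inequalities with inputs $\theta_\kappa$ and $y_k$.
- $g(z)\ge0$, and for $j\le d$ every entry in block $j$ of $f(z)$ is at most $y_j$.

Every state satisfies them.

**Lemma 4.2 (Forcing the Next State).** *There is $\Lambda=2^{\mathrm{poly}(|\mathsf w|)}$ such that the following holds for all $\delta\le1/\Lambda$. Let $1\le t\le T+1$, $z\in Z$ and $\eta\ge0$. Suppose $h_i(z)\ge-\eta$ for all $i$, and $\omega(z,p_{t'})\ge v(p_{t'})-\eta$ for all $t'<t$.*

1. *If $t\le T$, then $c(z)\ge c(p_t)-\delta\Lambda\eta$. If also $\eta=0$ and $z\ne p_t$, then $c(z)>c(p_t)$.*
2. *If $t=T+1$, then $\eta\ge1/\Lambda$.*

(See Appendix A.2.)

**The Game.** There are three kinds of pure policies:

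- the $N+1$ vertices of $Z$, whose mixtures correspond bijectively to the points of $Z$;
- *guards* $r_0,\dots,r_K$;
- *answers* $Y_0,Y_1$.

With $V=1-10^d\delta$, define
$$\begin{aligned}
u(z,z')&=\omega(z,z')-c(z)+c(z'), & u(z,r_i)&=v(z)+h_i(z),\\
u(Y_b,z)&=V-\xi_{1-b,\mathrm{last}}/(2N), & u(Y_b,r_i)&=V,
\end{aligned}$$
and $u(Y_0,Y_1)=0$. Let $M$ be a polynomially bounded integer, independent of $\delta$, that strictly exceeds all these payoffs in absolute value. Put $u(r_j,r_i)=M+K-j$ for $j>i$. Skew-symmetry determines the remaining entries.

The initial policy is $r_0$. All payoffs are bounded by $B=M+K$, and we divide them by $B$ at the end of the proof.

### 4.2 Counter-machine Games

Here the computation is stored in the URR values. Until the machine halts, the value at epoch $t$ will be $2^{-t}/\rho_t$, for a sequence $\rho_t$ defined below.

**The Computation.** An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. The halting instruction loops. Represent a configuration by a vector $y$ containing:

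- an indicator $s_q$ for each instruction $q$;
- the two counters;
- for each instruction $q$ that tests a counter $C$, the number $z_q=(s_q-C)^+$.

The indicators of the two branches of a test are $z_q$ and $s_q-z_q$. So the next instruction indicators and counters are linear in $y$, and they are nonnegative. Hence the configurations satisfy
$$y^{\tau+1}=(Wy^\tau)^+$$
for an integer matrix $W$. The initial vector $y^0$ is Boolean. The linear form $\mathrm{sg}(y)=s_{\rm halt}-\sum_{q\ne\rm halt}s_q$ equals $1$ once the machine has halted, and $-1$ before.

**An Averaging Recurrence.** Index the coordinates of $y$ by $4,\dots,L$, where $L\ge5$. Put $D=2L$ and $\beta=2^{-D-1}$. For $a\in\mathbb R^L$, define
$$\bar a=(1-\beta)a_L+\frac\beta L\sum_{i=1}^La_i,\qquad
\mathrm{dec}(a)_i=\frac{a_i-(1-\beta)a_{i-1}}\beta-a_1\quad(4\le i\le L).$$
The map $\mathrm{dec}$ is linear and vanishes on constant vectors. We can therefore choose a rational $\gamma>0$ such that each $\bar a+\gamma(W\mathrm{dec}(a))_i$ is an average of the entries of $a$ with positive weights.

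Start with the block $a^0$ given by $a^0_1=a^0_2=a^0_3=1$ and
$$a_i^0=(1-\beta)a^0_{i-1}+\beta(1+y_i^0/100)\qquad(i\ge4).$$
From $a=a^\tau$, obtain $a'=a^{\tau+1}$ by
$$\begin{gathered}
a'_1=\bar a,\qquad a'_2=(1-\beta)a'_1+\beta\bar a,\qquad a'_3=a'_2,\\
a'_i=(1-\beta)a'_{i-1}+\beta\max\{\bar a,\ \bar a+\gamma(W\mathrm{dec}(a))_i\}\qquad(i\ge4).
\end{gathered}\tag{1}$$

Put $\rho_{\tau L+i}=a_i^\tau$. For $t>L$, the formulas (1), as written, have the form $\rho_t=F_t(\xi)$. Here $\xi\in\mathbb R^D$, and the entry $\xi_l$ at *lag* $l$ stands for $\rho_{t-l}$. The function $F_t$ depends only on $t\bmod L$. For $2\le t\le L$, put $F_t(\xi)=(\rho_t/\rho_{t-1})\xi_1$. Finally, put $F_1(\xi)=\xi_1$.

**Lemma 4.3.** *We have $\rho_t\in[1,1.01]$ and $\mathrm{dec}(a^\tau)=\gamma^\tau y^\tau/100$. For $t\ge2$, the function $F_t$ is the maximum of at most two forms $\langle\pi,\cdot\rangle$. Each $\pi$ is nonnegative, is supported on lags $l<t$, and satisfies*
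$$0.99\le\pi_1\le1.01,\qquad\sum_{l\ge2}\pi_l\le\beta.$$
*For $t>L$, its entries sum to $1$.* (See Appendix A.5.)

**Phases.** Let $J=\{1,\dots,6L\}$. Put $\mathrm{succ}(p)=p+1$, except that $\mathrm{succ}(6L)=L+1$. The phase of epoch $t$ is $\phi(t)=\mathrm{succ}^{t-1}(1)$, so $F_t=F_{\phi(t)}$. The only cycle of $\mathrm{succ}$ has length $5L>2D$.

Phases $L+1$ and $L+2$ are *test phases*, and their epochs are *test epochs*. For $i=1,2$, define
$$\chi_{L+i}(\xi)=\gamma'\,\mathrm{sg}\big(\mathrm{dec}(\xi_{L+i-1},\dots,\xi_i)\big).$$
Choose the rational $\gamma'>0$ so that both forms have absolute value at most $0.01$ on $[0.9,1.1]^D$. They read the preceding block.

In a test phase $p$, the function $F_p$ is linear and has a positive coefficient on every lag that $\chi_p$ reads. Also, $F_{L+3}(\xi)=\xi_1$.

**Rows.** A *row* is a vector indexed by $J\cup\{*\}$. Let $c_1=1+\beta$, and let $c_l=1+2\beta$ for $l\ge2$. For a phase $p$ and a vector $\xi\in[0.9,1.1]^D$ with $F_p(\xi)\le1$, define a row $g$ by
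$$g_j=\begin{cases}
2^{-l}c_l\xi_l&\text{if }\mathrm{succ}^l(j)=p\text{ with }1\le l\le D,\\
\beta&\text{if }j=\mathrm{succ}(p),\\
\beta(1-\chi_p(\xi))&\text{if }j=*\text{ and }p\text{ is a test phase},\\
2\beta&\text{otherwise.}
\end{cases}$$
The cycle length ensures that these cases do not conflict. The rows of phase $p$ form a nonempty rational polytope $G_p$. There is also a halting row $h$, with $h_*=3\beta$ and $h_j=1/4$ for $j\in J$.

The definitions give the following facts.

- **(R1)** All entries of all rows are positive and at most $0.56$.
- **(R2)** All entries are at least $1.8\beta$, except the successor entry and, in test phases, the entry $*$.
- **(R3)** For $j\in J$, the entry $g_j$ is at least $0.45$ if $g\in G_{\mathrm{succ}(j)}$. For every other phase, and for $h$, it is at most $0.28$. In particular, the $G_p$ are disjoint.
- **(R4)** If $g\in G_p$ and $1\le l\le D$, then $1+g_{\mathrm{succ}^l(p)}=c_l$.

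**The Game.** The pure policies are:

- an initial policy $R$;
- all pairs $(g,w)$, where $g$ is $h$ or a vertex of some $G_p$, and $w$ is $0$ or $e_j/4$ with $j\in J\cup\{*\}$;
- one further pair $S=(g^1,e_1/2)$, where $g^1$ is the unique row in $G_1$.

The payoffs are skew-symmetric, with
$$u((g,w),R)=\|w\|_1,\qquad u((g,w),(g',w'))=\langle g,w'\rangle-\langle g',w\rangle.$$
They lie in $[-1,1]$. The distinguished policy is $H=(h,0)$.

The payoffs of a mixture that avoids $R$ depend only on its average pair $(g,w)$. Such a mixture *has phase $p$* if all rows in its support belong to $G_p$. Product mixtures realize every pair $(g,ve_j)$ with $g\in G_p\cup\{h\}$ and $0\le v\le1/4$.

A policy is *regular for epoch $s$* if it has phase $\phi(s)$ and $w=(2^{-s}/\rho_s)e_{\phi(s)}$.

**Lemma 4.4 (One Epoch).** *Let $t\ge2$ and $P=\{R,x_1,\dots,x_{t-1}\}$, where each $x_s$ is regular for epoch $s$ and has average row $g^s$.*

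1. *If $g_*^{t-1}>\beta$, then $\mathrm{val}(P)=2^{-t}/\rho_t$, and every response is regular for epoch $t$.*
2. *If $g_*^{t-1}<\beta$ and $\phi(t)=L+2$, then $0<\mathrm{val}(P)\le2^{1-t}$. Every response has phase $\phi(t)$ and $w=\mathrm{val}(P)\,e_*$.*

*In either case, suppose $t=\tau L+i$ is a test epoch, with $i\in\{1,2\}$. Then the value and the entry $g_*$ of a response depend only on $t$ and $g_*^{t-1}$, and $\beta-g_*$ has the sign of $\mathrm{sg}(y^{\tau-1})$.* (See Appendix A.6.)

## 5 Related Work

On symmetric games, the URR iteration goes back to the Range of Skill algorithm of Zinkevich, Bowling and Burch [4]. They bound its length by the longest chain of policies in which each beats all its predecessors by a fixed margin. Hansen, Miltersen and Sørensen [5] show that such chains can be almost exponentially long in the size of a game tree. McAleer et al. [6] note that only exponential guarantees are known for this iteration, and add novel best responses instead. Assos et al. [7] bound related chains of mixed policies. Zhang and Sandholm [8] prove exponential lower bounds for double oracle in stochastic and tree-form games, and Zhang et al. [9] construct hard matrices for restricted-game meta-solvers. These results concern numbers of iterations. Theorem 3.1 bounds the cost of obtaining the output by any method.

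Our approach follows work on the complexity of an algorithm's output. PSPACE-completeness is known for Lemke–Howson [10] and, following Disser and Skutella [11], for simplex pivot rules [12, 13]. Those algorithms run in polynomial space, so an EXP-hardness theorem for them would imply EXP = PSPACE. The closest precedent is due to Balaji et al. [14], who prove that value iteration is EXP-complete when the horizon is given in binary. Their computation is stored in exponentially long numbers. In Theorem 3.1 no horizon is supplied, the tolerance is inverse polynomial, and each stored probability has $O(\log n)$ bits.

Andrade, Frongillo and Piliouras [15] prove Turing completeness of replicator dynamics on general matrix games. Hirota [16] obtains noncomputable basin probabilities for replicator dynamics. Theorem 3.4 concerns zero-sum games, and a run whose exploitability tends to zero at a known geometric rate.

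Several tools are borrowed. We use polynomial set designs [20], comparison by prefix fingerprints [21], linear encodings of circuits [22], and cover inequalities for lexicographic order [23]. Simulation by piecewise-linear networks is classical [24]. Representing subtraction by an offset inside a monotone recurrence, as in (1), also appears in [14].

## 6 Conclusions

With exact URR solves and simultaneous updates, the worst-case cost of EPSRO lies in the equilibrium it selects. No deterministic warm start removes that cost, and no pipeline does unless EXP = PSPACE. Geometric improvement in exploitability also gives no computable bound on when the meta-strategies settle. A polynomial guarantee requires a different selection rule, and entropy regularization provides one.

Our games have several equilibria, finely tuned payoffs and a chosen initial policy. Theorem 3.4 uses exact arithmetic. The results do not address typical games or the noisy reinforcement-learning solver in the experiments of [1]. Whether the hardness survives random perturbation of the payoffs remains open.

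## References

[1] M. Zhou, J. Chen, Y. Wen, W. Zhang, Y. Yang, Y. Yu, J. Wang. Efficient policy space response oracles. arXiv:2202.00633, 2022.

[2] M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. NeurIPS, 2017.

[3] H. B. McMahan, G. Gordon, A. Blum. Planning in the presence of cost functions controlled by an adversary. ICML, 2003.

[4] M. Zinkevich, M. Bowling, N. Burch. A new algorithm for generating equilibria in massive zero-sum games. AAAI, 2007.

[5] T. D. Hansen, P. B. Miltersen, T. B. Sørensen. On range of skill. AAAI, 2008.

[6] S. McAleer et al. Anytime PSRO for two-player zero-sum games. arXiv:2201.07700, 2022.

[7] A. Assos, I. Attias, Y. Dagan, C. Daskalakis, M. Fishelson. Online learning and solving infinite games with an ERM oracle. COLT, 2023.

[8] B. H. Zhang, T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. IJCAI, 2024.

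[9] J. Zhang, F. Yang, J. Wang, C. Wang, X. Zhang. Global policy-space response oracles for two-player zero-sum games. arXiv:2605.28273, 2026.

[10] P. Goldberg, C. Papadimitriou, R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. FOCS, 2011.

[11] Y. Disser, M. Skutella. The simplex algorithm is NP-mighty. SODA, 2015.

[12] I. Adler, C. Papadimitriou, A. Rubinstein. On simplex pivoting rules and complexity theory. IPCO, 2014.

[13] J. Fearnley, R. Savani. The complexity of the simplex method. STOC, 2015.

[14] N. Balaji, S. Kiefer, P. Novotný, G. Pérez, M. Shirmohammadi. On the complexity of value iteration. ICALP, 2019.

[15] G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.

[16] D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.

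[17] C. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[18] S. Fortune, J. Wyllie. Parallelism in random access machines. STOC, 1978.

[19] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[20] N. Nisan, A. Wigderson. Hardness vs randomness. JCSS, 1994.

[21] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[22] D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. Information Processing Letters, 1979.

[23] M. Laurent, A. Sassano. A characterization of knapsacks with the max-flow–min-cut property. Operations Research Letters, 1992.

[24] H. Siegelmann, E. Sontag. On the computational power of neural nets. JCSS, 1995.

[25] M. Warmuth, K. Glocer, S. V. N. Vishwanathan. Entropy regularized LPBoost. ALT, 2008.

## Appendix A: Proofs

### A.1 A Proof of Lemma 4.1

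Let $s<a$, and let $i$ be their first differing position, so $a_i=1$ and $s_i=0$. Consider $\omega^0((a,\kappa),(s,\kappa'))$.

Blocks before $i$ contribute zero, because $a_j=s_j$ there. Block $i$ contributes $\lambda_i(s,\kappa')$. In each block $i<j\le d+1$, the two prefixes are distinct, so both inner products lie in $[0,2d/m]$. Therefore
$$\big|\omega^0((a,\kappa),(s,\kappa'))-\lambda_i(s,\kappa')\big|\le2d^2/m\le1/40.\tag{2}$$
Since $\lambda_i(s,0)=2$, every $\gamma$ lies in $[0,3]$. The features are thus nonnegative.

Now consider block $d+2$. Suppose first that $s\notin\mathrm{In}(a)$. Each of the two inner products is a sum of at most $d$ terms in $[0,3d/(m/2)]$. The block then contributes at most $6d^2/m\le3/40$ in absolute value.

Suppose instead that $s\in\mathrm{In}(a)$. The set $S(a)$ misses every $Q(s,s')$. The set $S(s)$ contains $Q(a,s)$ and misses every other $Q(a,s')$. The block therefore contributes exactly
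$$-[\kappa'=0]\,[\kappa\ne2]\,\gamma(a,\kappa,s).$$
Together with (2), this proves part 2.

For part 3, if $\lambda_i(s,\kappa')=2$, the estimates above give $\omega\ge1.9$. Otherwise $\kappa'=2$ and $i=\ell(s)$. Every prefix of $s$ of length at least $i$ then has its last zero at $i$, whereas $a_i=1$. So the fingerprints in blocks $i+1,\dots,d+1$ are disjoint. Both features of $(s,2)$ vanish in block $d+2$. Hence $\omega=v(s,2)$ exactly.

For part 1, the first $d$ blocks contribute zero. So does block $d+2$, because $S(a)$ misses every $Q(a,s)$. Block $d+1$ gives the stated value.

Finally, the intended run never contains both $(a,0)$ and $(s,0)$ with $s\in\mathrm{In}(a)$. This gives the last assertion. ∎

### A.2 A Proof of Lemma 4.2

In this proof, $O(\cdot)$ hides a factor $2^{\mathrm{poly}(|\mathsf w|)}$ that is independent of $\delta,t,z$ and $\eta$.

Suppose $(s,2)$ occurs among $p_1,\dots,p_{t-1}$. The last two blocks of $g(s,2)$ vanish. The inequalities imposed on $f(z)$ and $g(z)$ give
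$$v(s,2)-\eta\le\omega(z,(s,2))\le\sum_{j:s_j=0}\lambda_j(s,2)\,y_j+O(\eta).\tag{3}$$
If $t=T+1$, take $s=1^d$. The sum is empty, so $0.9\le O(\eta)$. This proves part 2.

Now let $p_t=(a,\kappa)$, and put $E=\sum_{j\le d:\,a_j=0}y_j\ge0$.

*The address.* For each $i$ with $a_i=1$, apply (3) to $s=a_{<i}01\cdots1$. This string is smaller than $a$ and has $\ell(s)=i$. Since $v(s,2)\ge0.9$,
$$1-y_i\le3\sum_{j<i:\,a_j=0}y_j+O(\eta).\tag{4}$$
We have $3\sum_{i>j}10^{d-i}\le10^{d-j}/3$. Summing (4) with weights $10^{d-i}$ therefore yields
$$\sum_{j\le d}10^{d-j}(y_j-a_j)\ge\tfrac23E-O(\eta).\tag{5}$$

*The other coordinates.* By (4) and $y_i\le1+\eta$, each input $y_j$ is within $O(E+\eta)$ of $a_j$. The vector $\theta$ is within $O(\eta)$ of a probability vector $\theta'$.

Suppose the inputs of an AND constraint are within $e$ of two numbers in $[0,1]$, one of which is Boolean. Then its output is within $2e+\eta$ of their product. A NOT constraint adds at most $\eta$ to the error. Induction over the polynomially many wires gives
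$$\|z-z(a,\theta')\|_\infty=O(E+\eta).$$
So $z(a,\theta')$ satisfies the assumed inequalities on $\omega$ up to $O(E+\eta)$.

*The tag.* We claim that
$$\theta'_1+4\theta'_2\ge\kappa^2-O(E+\eta).\tag{6}$$

- If $\kappa=0$, this is immediate.
- If $\kappa=1$, some $(s,0)$ with $s\in\mathrm{In}(a)$ has occurred. Lemma 4.1(2) gives $\theta'_0\le2\theta'_2+O(E+\eta)$. Hence $\theta'_1+4\theta'_2\ge1+\theta'_2-O(E+\eta)$.
- If $\kappa=2$, the state $(a,b(a))$ has occurred. Lemma 4.1(1) gives $\theta'_2\ge1-O(E+\eta)$.

When $E=\eta=0$, the same three arguments show that equality in (6) forces $\theta'=e_\kappa$.

Combining (5) and (6), for sufficiently small $\delta$ we obtain
$$c(z)-c(p_t)\ge\tfrac23\delta E-O(\delta\eta)-O(\delta^2(E+\eta))\ge\tfrac12\delta E-O(\delta\eta).$$
This proves the inequality in part 1. If $\eta=0$ and $c(z)\le c(p_t)$, then $E=0$ and $z=z(a,\theta')$. Equality must hold in (6), so $z=p_t$. ∎

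### A.3 A Proof of Theorem 3.1

Choose $\delta=2^{-\mathrm{poly}(|\mathsf w|)}$ small enough for Section 4.1, and so that
$$(4B+1)\,10^d\Lambda\delta<1.\tag{7}$$
This is possible because $B$ and $\Lambda$ do not depend on $\delta$. The game is computable in polynomial time. We show that each added response is unique, so the two populations coincide throughout.

*The guards enter.* Suppose the population is $\{r_0,\dots,r_{j-1}\}$, with $j\le K$. The policy $r_j$ earns $M+K-j$ against every member. Every other pure policy earns less against $r_{j-1}$. So $r_j$ is the unique response.

*The intended run follows.* Suppose the population consists of all guards and $p_1,\dots,p_{t-1}$. For $z\in Z$,
$$u(z,r_i)-v(z)=h_i(z),\qquad u(z,p_{t'})-v(z)=\omega(z,p_{t'})-v(p_{t'}).\tag{8}$$
If $t\le T$, Lemma 4.1 shows that $p_t$ guarantees $v(p_t)>V$. By Lemma 2.1, no response uses an answer.

Let $c^*=c(p_t)$ if $t\le T$, and $c^*=10^d\delta$ if $t=T+1$. Consider a policy that uses no answer and guarantees $1-c^*$. Write it as $x=(1-\mu)z+\mu r$, where $z\in Z$ and $r$ is a mixture of guards.

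Guards earn at most zero against $r_K$. Hence $(1-\mu)v(z)\ge1-c^*$, and
$$\Delta:=c^*-c(z)\ge\mu v(z)\ge\mu/2.$$
Replacing $x$ by $z$ changes any payoff by at most $2B\mu\le4B\Delta$. So $z$ guarantees $v(z)-(4B+1)\Delta$. By (8), Lemma 4.2 applies with $\eta=(4B+1)\Delta$.

If $t\le T$, the lemma gives $\Delta\le\delta\Lambda(4B+1)\Delta$. By (7), $\Delta=0$. Then $\mu=\eta=0$ and $z=p_t$. Thus $p_t$ is the unique response.

*An answer enters.* If $t=T+1$, then $\Delta\le10^d\delta$, so (7) contradicts Lemma 4.2(2). No policy that avoids the answers can guarantee $V$.

Answers earn at most $V$ against every member. So a policy that guarantees $V$ uses only answers, since otherwise its remaining part would also guarantee $V$. Let $b=b(1^d)$. The answer $Y_b$ earns exactly $V$ against every member, while $Y_{1-b}$ earns less against $(1^d,b)$. Thus $Y_b$ is the unique response.

*The algorithm stops.* The two answers tie, and each strictly beats every other pure policy. Both are therefore equilibrium policies. Once $Y_b$ has entered, the URR value is zero. Since $Y_b$ strictly beats all other members, it is the only meta-strategy.

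Divide all payoffs by $B$. At every earlier epoch, NashConv is at least $2V/B>1/B$. Add dummy policies that earn $-1$ against all original policies and tie with each other, until $n\ge\max\{B^{1/\alpha},|\mathsf w|\}$. By Lemma 2.1 they are never added, and the answers remain equilibria. Since $\epsilon\le1/B$, the algorithm does not stop early.

Finally, guards and answers are pure policies, and states are Boolean points of $Z$. All their probabilities are multiples of $1/N$. ∎

### A.4 Proofs of Corollaries 3.2 and 3.3

By the time hierarchy theorem [17], some language in EXP cannot be decided in time $O(2^\ell)$ on words of length $\ell$. Its games have $n\le\ell^C$ for some constant $C$ and all large $\ell$. Put $c=1/(2C)$. Reproducing EPSRO in time below $2^{n^c}$ on all but finitely many of these games would decide the language in time $2^{O(\sqrt\ell)}$. This proves part 1.

A polynomial-space reproduction would give $\mathrm{EXP}\subseteq\mathrm{PSPACE}$. Polynomial time on a PRAM with exponentially many processors can be simulated in polynomial space [18]. This proves part 2.

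For part 3, each added policy strictly beats its predecessors, so the added policies are distinct. Under the promise, there are at most $(n+1)^n$ of them. Each epoch is a linear program of at most exponential size. The run can therefore be simulated in exponential time, and Theorem 3.1 gives hardness.

For Corollary 3.3, consider an epoch of the exact run at which a policy is added. It maximizes $v$ over the polytope
$$\{(x,v):x\in\Delta(\Pi),\ -1\le v\le u(x,p)\text{ for all }p\in P\}.$$
Each inequality has polynomial bit length. By Cramer's rule, so does each vertex, however many inequalities there are. The optimal vertex is unique, so every other vertex is worse by at least $2^{-q_0(n)}$, for some polynomial $q_0$.

Write a feasible point within $2^{-q_0(n)-n-2}$ of the optimal value as a convex combination of vertices. Its total weight on nonoptimal vertices is at most $2^{-n-2}$. The exact response lies on the $2^{-b}$ grid, so rounding recovers it. Induction over the epochs completes the proof. ∎

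### A.5 A Proof of Lemma 4.3

The first block lies in $[1,1.01]^L$. Every later term is a maximum of averages of earlier terms, so it stays in $[1,1.01]$.

Direct substitution gives $\mathrm{dec}(a^0)=y^0/100$. Since $a'_1=\bar a$, equation (1) gives $\mathrm{dec}(a')=\gamma(W\mathrm{dec}(a))^+$. The formula for $\mathrm{dec}(a^\tau)$ follows by positive homogeneity.

Each average in (1) has weight at least $1-\beta$ on the immediately preceding term. It uses only the current and preceding blocks, so its lags are smaller than both $D$ and $t$. For $2\le t\le L$, the only coefficient is $\rho_t/\rho_{t-1}\in[0.99,1.01]$. ∎

### A.6 A Proof of Lemma 4.4

We will exhibit a policy with a positive guarantee, so Lemma 2.1 excludes $R$ from all responses. Write $v=2^{-t}/\rho>0$ and $w=v\hat w$. The pair $(g,w)$ guarantees $v$ exactly when $\|\hat w\|_1\ge1$ and
$$\rho\,2^lg_{\phi(t-l)}\ge\rho_{t-l}\big(1+\langle g^{t-l},\hat w\rangle\big)\qquad(1\le l<t).\tag{9}$$

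Let $j^*=\phi(t)$ in case 1, and $j^*=*$ in case 2. Define $b\in\mathbb R^D$ by
$$b_l=\rho_{t-l}(1+g^{t-l}_{j^*})/c_l\quad(l<t),\qquad b_l=1\quad(l\ge t).$$
Put $\rho^*=F_t(b)$.

In case 1, (R4) gives $b_l=\rho_{t-l}$ at all existing lags, so $\rho^*=\rho_t$. In case 2, there is no test epoch at lags $2,\dots,D$. So $b_l=\rho_{t-l}$ at all existing lags $l\ge2$, and $b_1\in[0.99,1.01]$. In both cases $\rho^*\in[0.99,1.01]$ and $2^{-t}/\rho^*\le1/4$.

*Feasibility.* Take $\rho=\rho^*$, $\hat w=e_{j^*}$, and the row of phase $\phi(t)$ with parameter $\xi=b/\rho^*$. This parameter lies in $[0.9,1.1]^D$ and satisfies $F_t(\xi)=1$. For $l\le D$, (9) holds with equality.

For $l>D$, (R2) gives $g_{\phi(t-l)}\ge1.8\beta$ unless $\phi(t-l)=\phi(t+1)$. In that case the entry is $\beta$, and $l\ge5L-1\ge D+2$. Either way, $2^lg_{\phi(t-l)}\ge1.8$. Since $0.99\cdot1.8>1.01\cdot1.56$, inequality (9) is strict.

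*Optimality.* Choose a form $\pi$ of $F_t$ with $\langle\pi,b\rangle=\rho^*$. Summing (9) with weights $\pi_l/c_l$ gives $\rho\,\Phi(g)\ge\Psi(\hat w)$, where
$$\Phi(g)=\sum_l\frac{\pi_l2^l}{c_l}\,g_{\phi(t-l)},\qquad
\Psi(\hat w)=\sum_l\frac{\pi_l\rho_{t-l}}{c_l}\big(1+\langle g^{t-l},\hat w\rangle\big).$$
A row of phase $\phi(t)$ has $\Phi(g)=\langle\pi,\xi\rangle\le1$. For a row of any other phase, and for $h$, (R1) and (R3) give
$$\Phi(g)\le1.01\cdot2\cdot0.28+\beta2^D\cdot0.56<1.$$

We next show that $e_{j^*}$ is the unique minimizer of $\Psi$ on $\{\hat w\ge0:\|\hat w\|_1\ge1\}$. The function is affine with positive coefficients, so it suffices to compare unit vectors. If $g_j^{t-1}\ge1.8\beta$, then (R4) and Lemma 4.3 give
$$\Psi(e_j)-\Psi(e_{\phi(t)})\ge0.7\beta-3\beta^2>0.$$

By (R2), the only remaining competitor to $\phi(t)$ is $*$, and only when $t-1$ is a test epoch. If $\phi(t-1)=L+1$, no other test epoch lies within $D$ lags. If $\phi(t-1)=L+2$, then $\pi=e_1$. In both situations, lags $l\ge2$ contribute zero to $\Psi(e_*)-\Psi(e_{\phi(t)})$. This difference therefore has the sign of $g_*^{t-1}-\beta$, as required.

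Every feasible policy that avoids $R$ now satisfies
$$\rho\ge\rho\,\Phi(g)\ge\Psi(\hat w)\ge\Psi(e_{j^*})=\rho^*.$$
So $\mathrm{val}(P)=2^{-t}/\rho^*$. A response has equality throughout. It has phase $\phi(t)$, has $\hat w=e_{j^*}$, and makes (9) tight whenever $\pi_l>0$. This proves parts 1 and 2.

*The test.* Tightness means $\xi_l=b_l/\rho^*$ whenever $\pi_l>0$. At a test epoch $t=\tau L+i$, these lags include all those read by $\chi_{\phi(t)}$. On the lags that it reads, $b_l=\rho_{t-l}$; in case 2 this uses the fact that $\chi_{L+2}$ does not read lag $1$. By Lemma 4.3,
$$\beta-g_*=\frac{\beta\gamma'\gamma^{\tau-1}}{100\rho^*}\,\mathrm{sg}(y^{\tau-1}).$$
Since $\rho^*$ depends only on $t$ and $g_*^{t-1}$, the last assertion follows. ∎

### A.7 A Proof of Theorem 3.4

At epoch 1, the unique response to $R$ is $S$. It is regular and has value $1/2$. We apply Lemma 4.4 to the two populations together. The players may choose different responses, but their values $v_t$, phases, vectors $w$ and entries $g_*$ agree. We therefore omit the player index.

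*The machine does not halt.* Every response has $g_*>\beta$, so case 1 of Lemma 4.4 always applies. All responses are regular, $0<v_t\le2^{-t}$, and $H$ is never used.

The response constructed in A.6 earns strictly more than $v_t$ against members at lags above $D$. By complementary slackness, every meta-strategy at a large epoch $t$ is supported on $R,x_{t-D},\dots,x_{t-1}$.

Let $\mu$ be its weight on $R$. The policy $S$ earns at least $\mu/2-0.28(1-\mu)$ against it. This is at most $v_t$, so $\mu\le1/2$ for all large $t$. At least half the mass then lies on pure policies of phases $\phi(t-D),\dots,\phi(t-1)$. The meta-strategy at epoch $t+D$ puts no mass on those phases, because $2D<5L$. So the meta-strategies do not converge.

*The machine halts.* Let $k\equiv1\pmod5$ be the least positive integer for which $y^{k-1}$ is a halted configuration. Put $T=kL+2$, which exceeds the halting time. Case 1 of Lemma 4.4 applies before epoch $T$, and case 2 applies at $T$. Thus
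$$x_T=(g^T,v_Te_*),\qquad g_*^T<\beta,\qquad0<v_T\le2^{1-T},$$
and $H$ has not yet been used.

We show by induction that for $t>T$, every response is
$$x_t=(h,v_te_*),\qquad v_t=\frac{3\beta\,v_{t-1}}{1+g_*^{t-1}},\tag{10}$$
and uses only the row $h$.

A pair $(g,v\hat w)$ that guarantees $v>0$ has $\|\hat w\|_1\ge1$. Its payoff against $x_{t-1}$ gives
$$v\big(1+\langle g^{t-1},\hat w\rangle\big)\le v_{t-1}g_*.$$
The unique smallest entry of $g^{t-1}$ is its entry $*$, and $h$ is the unique row maximizing $g_*$. So $v$ is at most the value in (10), with equality only for the stated policy.

That policy earns exactly $v_t$ against $R$ and $x_{t-1}$. It earns strictly more against every other member:

- For $1\le s<T$, monotonicity of the URR values gives $v_t\le3\beta v_s$. Hence $v_s/4>1.56\,v_t\ge v_t(1+g_*^s)$.
- For $T\le s<t-1$, we have $3\beta v_s=v_{s+1}(1+g_*^s)>v_t(1+g_*^s)$.

Lemma 2.1 excludes $R$, which completes the induction. It also follows that $0<\mathrm{NashConv}(\sigma^t)=2v_t\le4\cdot2^{-t}$ at every epoch.

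For $t\ge T+2$, complementary slackness shows that every meta-strategy has the form $\mu R+(1-\mu)x_{t-1}$. The response uses both $(h,0)$ and $(h,e_*/4)$, so these two policies earn the same against it. This gives $\mu=3\beta(1-\mu)$. Since $x_{t-1}\to H$, the meta-strategies converge to
$$\frac{3\beta R+H}{1+3\beta}.$$
This is an equilibrium policy because the exploitability tends to zero. It gives $H$ probability above $0.99$ because $\beta\le2^{-11}$. ∎

### A.8 A Proof of Proposition 3.5

Put $\tau=\epsilon/(4\ln n)$. Let $\Phi_t$ be the regularized objective at epoch $t$, and let $x_t$ be its maximizer. The maximizer is unique, so the two populations coincide. Since $0\le\mathrm{Ent}\le\ln n$, the policy $x_t$ guarantees $\mathrm{val}(P)-\epsilon/4$.

If epoch $t+1$ does not stop, its URR value exceeds $\epsilon/2$. Since $u(x_t,x_t)=0$,
$$\|x_{t+1}-x_t\|_1\ge u(x_{t+1},x_t)>\epsilon/4.$$
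By Pinsker's inequality, $\Phi_t$ is $\tau$-strongly concave in the $\ell_1$ norm. Therefore
$$\Phi_{t+1}(x_{t+1})\le\Phi_t(x_{t+1})\le\Phi_t(x_t)-\tau\epsilon^2/32.$$
These maxima lie in $[0,5/4]$. There are at most $40/(\tau\epsilon^2)=160\,\epsilon^{-3}\ln n$ such decreases. Counting the first and last epochs gives the bound. ∎
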